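# From Plans to Barriers: When Configuration Constraints of Underactuated Systems Lift to Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric backstepping turns a configuration constraint of a mechanical system into a control barrier function (CBF) when the constraint does not vary in the unactuated directions. We give conditions that are both necessary and sufficient. Say that a constraint *lifts* if every compact set of states over its interior lies in the safe set of a smooth CBF enforcing it, with a smooth time-invariant controller whose safe trajectories exist for all time. We consider systems that have at least four degrees of freedom and globally defined, unbounded actuators, and that satisfy the Lewis–Murray accessibility condition. Suppose there are at least two actuators and they can vibrate without producing a mean unactuated force. Then a given constraint lifts if and only if safe open-loop forces can be chosen continuously on every compact set of initial states. Without these two extra assumptions, all constraints lift if and only if the system can *hover*: from each state, some open-loop force keeps the configuration arbitrarily close to its initial value for unit time. Our controllers use unbounded actuated velocities, and our safe sets are noncompact; the latter is unavoidable in general. A direct argument also lifts every attitude constraint for a satellite with torques about two principal axes.

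## I. Introduction

Safety requirements for robots and spacecraft are usually posed on configurations, whereas a control barrier function [1] must also account for velocities. For fully actuated systems, backstepping closes this gap [2]. De Sa, Ong, and Ames [3] carried that construction to Riemannian manifolds and to underactuated systems, assuming that the unactuated distribution lies in the kernel of the differential of the constraint. They left broader underactuation conditions to future work. For their satellite, the assumption admits only constraints that ignore rotation about the unactuated axis.

Other constructions rely on partial feedback linearization [4] or on a quadrotor-like architecture [5]. Converse theorems [6], [7] start from a set or a closed loop already known to be safe. Oscillatory forces let many underactuated systems track arbitrary curves [8], but in open loop. The passage from open-loop safety to a smooth time-invariant certificate meets topological obstructions [9], [10]. It is therefore unclear whether a missing CBF reflects a physical limitation of the system or a limitation of the method.

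We answer this question for accessible systems with $n\ge4$ degrees of freedom and $m$ globally defined, unbounded actuators. The results are the following.

1. If $m\ge2$ and the system is *balanced* (Definition 3), a constraint lifts if and only if safe open-loop forces can be selected continuously on compact sets (Theorem 1).
2. For any $m$, all constraints lift if and only if the system hovers (Theorem 2). This condition concerns one trajectory at a time and asks for no continuity. It follows, for every potential, from the Lewis–Murray controllability condition of any order. It also holds for some systems that cannot be stopped.
3. For a satellite with torques about two principal axes, which has $n=3$, every attitude constraint lifts (Proposition 2).

These are existence results, and we make no claim under input bounds.

Converting open-loop families to feedback by regular trajectories and general position is an idea of Coron [11], who obtained time-varying local stabilizers. Here the families are too large to be made disjoint. We let them collide, and handle the trajectories that are thrown off course by an induction on dimension, modeled on Stallings' engulfing [12].

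Section II sets up the problem. Section III builds CBFs from a class of feedback maneuvers, and Section IV builds maneuvers from open-loop plans. Section V treats hovering, and Section VI the satellite.

## II. Preliminaries

### A. Mechanical Systems and Lifts

Objects are smooth unless stated otherwise, and distances refer to fixed Riemannian metrics. Let $\Sigma=(Q,g,V,\mathcal F)$ be a simple mechanical control system [3] with $\dim Q=n$. We assume throughout that the actuated distribution $\mathcal A=\mathcal F^\sharp$ has a global frame $Y_1,\dots,Y_m$. The dynamics are
$$\nabla_{\dot q}\dot q=-\operatorname{grad}V+\sum_i u_iY_i,\qquad u\in\mathbb R^m. \tag{1}$$
The unactuated distribution is $\mathcal U=\mathcal A^\perp$, with orthogonal projection $\pi_{\mathcal U}$. A configuration safety specification is a function $h_0\in C^\infty(Q)$ with zero as a regular value. It determines the open set $\Omega=\{h_0>0\}$. We allow any open $\Omega\subseteq Q$.

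**Definition 1.** The set $\Omega$ *lifts* if, for each compact $K\subset T\Omega$, there are $h\in C^\infty(TQ)$, a smooth controller $u:TQ\to\mathbb R^m$, and a locally Lipschitz $\alpha\in\mathcal K^e_\infty$ such that, with $\mathcal C=\{h\ge0\}$:

1. $K\subset\mathcal C\subset T\Omega$;
2. $\dot h>-\alpha(h)$ on $\mathcal C$ under $u$;
3. every closed-loop trajectory starting in $\mathcal C$ exists for all $t\ge0$.

By item 2, $h$ is a CBF in the sense of [3], and $\mathcal C$ is forward invariant.

**Remark 1.** Item 3 is essential. Take $\sigma:\mathbb R\to(0,1)$ with $\sigma'>0$. The function $h_0(q)-\varepsilon\sigma(\langle v,Y_1\rangle)$ has relative degree one everywhere, so it is a CBF for every system and constraint. It may enforce the constraint only by causing finite-time escape.

We compare lifting with two open-loop properties.

**Definition 2.** The set $\Omega$ is *plannable* if each compact $K\subset T\Omega$ admits a continuous $u:K\times[0,1]\to\mathbb R^m$ such that the solution of (1) from any $v\in K$ under $u(v,\cdot)$ exists on $[0,1]$ and stays over $\Omega$.

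The system *hovers* if, for each $v\in T_qQ$ and each neighborhood $O$ of $q$, some bounded measurable input gives a solution from $v$ that exists on $[0,1]$ and stays over $O$.

In both cases, concatenation extends the horizon to any finite length.

### B. The Reduced Model

Write $\dot q=Y_a+w$, where $Y_a=\sum a_iY_i$ and $w\in\mathcal U_q$. Let $\pi:N\to Q$ be the bundle $\mathcal U$, with points $y=(q,w)$, and put $N_\Omega=\pi^{-1}(\Omega)$. Then $TQ=N\times\mathbb R^m$. The input assigns $\dot a$ freely, while $\dot y=f_a(y)$ is given by
$$\dot q=Y_a+w,\qquad \pi_{\mathcal U}\nabla_{\dot q}w=-\pi_{\mathcal U}\big(\nabla_{\dot q}Y_a+\operatorname{grad}V\big). \tag{2}$$
Here $a$ is held constant in $\nabla Y_a$. Using actuated velocities as controls is classical; see [13]. The field $f_a$ is a polynomial of degree at most two in $a$. Its quadratic part is the vertical field $-B_q(a)$, where $B_q(a)=\pi_{\mathcal U}\nabla_{Y_a}Y_a$.

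Let $f_a^\lambda$ be the field (2) for the potential $\lambda V$. Substitution shows that, for $s>0$,
$$\text{the dilation }w\mapsto sw\text{ carries }f_a^{1/s^2}\text{ to }s^{-1}f_{sa}. \tag{3}$$

**Definition 3.** The system is *accessible* at $q$ if the $Y_i$ and their iterated symmetric products $\langle X:Y\rangle=\nabla_XY+\nabla_YX$ span $T_qQ$ [14]. It is *balanced* at $q$ if zero lies in the convex hull of $\{B_q(a):|a|=1\}$.

One nonzero $a$ with $B_q(a)=0$ is enough for balance.

**Lemma 1.** If $\Sigma$ is accessible on $\Omega$, the fields $f_a$, $a\in\mathbb R^m$, are bracket generating on $N_\Omega$, for any potential.

*Proof.* Let $Z$ be the drift on $TQ$, and write $X^v$ for a vertical lift. We have $[X^v,[Z,Y^v]]=\langle X:Y\rangle^v$, and $[Y^v,Z]$ projects to $Y$. Hence $Z$ and the $Y_i^v=\partial_{a_i}$ are bracket generating on $T\Omega$. The same holds with $Z$ replaced by $f_a(y)$, which differs from it by a combination of the $\partial_{a_i}$. The $N$-components of the resulting brackets are combinations of brackets of $a$-derivatives of $f_a$. Since $f_a$ is polynomial in $a$, these derivatives are linear combinations of fields $f_{a'}$. ∎

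### C. Words and Schedules

Given a family of vector fields, called *letters*, a *word* is a finite sequence of letters $X_1,\dots,X_r$ with times $\mathbf t\in[0,\infty)^r$. It acts by
$$\Phi_{\mathbf t}=e^{t_rX_r}\circ\dots\circ e^{t_1X_1}.$$
It is *regular* at $x$ if all $t_j>0$ and $\partial_{\mathbf t}\Phi_{\mathbf t}(x)$ is surjective. The next lemma is a version of the universal nonsingular controls of Sontag [15] and Coron [16].

**Lemma 2.** For a bracket-generating family on a manifold and a compact set $K$, some word is defined and regular at every point of $K$.

*Proof.* Let $d$ be the dimension. For a sequence of letters and small times of either sign, put $J(x,\mathbf t)=\det(DD^*)$, where $D=\partial_{\mathbf t}\Phi_{\mathbf t}(x)$.

Fix $x$, and choose brackets $Z_1,\dots,Z_d$ of lengths $l_i$ that form a basis there. Commutators of flows give maps $\psi_i(t)=\mathrm{id}+t^{l_i}Z_i+O(t^{l_i+1})$. The Jacobian of $\psi_d(t_d)\cdots\psi_1(t_1)x$ has finite order $\sum(l_i-1)$ along the diagonal $t_1=\dots=t_d$. This map is the restriction of some $\Phi_{\mathbf t}(x)$ to a linear subspace of times. So, for those letters, $J(x,\cdot)$ has a nonzero Taylor series at zero.

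This property is open in $x$ and survives adding letters. By compactness, one sequence of letters and one integer $\nu$ have the following property: for $x$ near $K$ and $\mathbf t$ small, some $\mathbf t$-derivative of $J$ of order at most $\nu$ is nonzero. At each zero of $J$, some derivative $J_\beta$ of order less than $\nu$ therefore satisfies $J_\beta=0$ and $d_{\mathbf t}J_\beta\ne0$.

Repeat the sequence $d+1$ times, with small times $\mathbf t^0,\dots,\mathbf t^d$, and let $x_i$ be the state at the start of block $i$. If the whole word is singular at $x$, then so is every block. This gives $d+1$ equations $J_{\beta_i}(x_i,\mathbf t^i)=0$, whose differentials are triangular and independent. The singular tuples $(x,\mathbf t^0,\dots,\mathbf t^d)$ thus lie in finitely many submanifolds of codimension $d+1$. Their projections to the space of times have measure zero. Choose small positive times outside these projections. ∎

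When a word is regular on a compact set, the implicit function theorem corrects small errors in its endpoint by small changes of its times. Requiring the change to be orthogonal to the kernel of the nominal $\partial_{\mathbf t}\Phi_{\mathbf t}$ makes it locally unique, and hence globally smooth in all parameters.

**Definition 4.** A *schedule* for a compact $E\subset N_\Omega$ is a sequence of letters $f_{a^1},\dots,f_{a^L}$ with continuous times $t_j:E\to[0,\infty)$. We require that $\sum t_j>1$ and that the trajectory from each $y\in E$ with times $t_j(y)$ exists in $N_\Omega$.

**Lemma 3.** If $\Omega$ is plannable, every compact $E\subset N_\Omega$ has a schedule.

*Proof.* Planning from $E\times\{0\}$ for two units of time gives a continuous $a:E\times[0,2]\to\mathbb R^m$ whose reduced trajectories stay in $N_\Omega$. Cover its range by small balls with centers $a^i$, and take a subordinate partition of unity $\rho_i$. On each interval $[t,t+\Delta]$ of a fine subdivision, use the letters $f_{a^i}$ in turn, for times $\Delta\rho_i(a(y,t))$. This control is uniformly close to $a$, so its trajectories also stay in $N_\Omega$. ∎

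## III. From Maneuvers to Barriers

In this section and the next, $m\ge2$. Since $a$ can be moved arbitrarily fast, it can store information. We use one of its $m$ dimensions as a clock $\theta$, one as a register $z$, and the rest as extra coordinates $b$. Put
$$M_\Omega=N_\Omega\times\mathbb R^{m-2},\qquad x=(y,b),\qquad \dim M_\Omega=2n-2 .$$
The letters on $M_\Omega$ are the *physical* letters $f_a$ and the fields $\pm\partial_{b_i}$.

**Definition 5.** A *move* consists of a function $\zeta\in C^\infty(M_\Omega)$, finitely many letters $X_i$, and smooth rates $\tau_i\ge0$ with compact support in $M_\Omega\times\mathbb R\times[0,1]$. It sends $x_0$ to $x(1)$, where
$$\frac{dx}{d\theta}=\sum_i\tau_i(x,z,\theta)X_i(x),\qquad x(0)=x_0,\quad z=\zeta(x_0). \tag{4}$$
Its *duration* is the integral of the sum of the physical rates. A *maneuver* $\mathfrak m$ is a finite composition of moves, with total duration $T_{\mathfrak m}$. A compact $E\subset M_\Omega$ is *sustainable* if $T_{\mathfrak m}>1$ on $E$ for some maneuver $\mathfrak m$.

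A maneuver is a smooth self-map of $M_\Omega$, possibly not injective. A schedule remembers the entire initial state, whereas a move remembers one number. For instance, let $X$ be a letter and $t>0$ a smooth function. Then $x\mapsto e^{t(x)X}x$ agrees with a move on any compact set whose arcs stay in $M_\Omega$: take $\zeta=t$, and let the rate be $z$ times a cutoff.

**Proposition 1.** Suppose $m\ge2$, $\Sigma$ is balanced on $\Omega$, and every compact subset of $M_\Omega$ is sustainable. Then $\Omega$ lifts. The controller can be chosen to agree on $K$ with any given smooth nominal controller.

*Proof.* Let $\mathcal S=N_\Omega\times\mathbb R^{m-1}$, with points $\xi=(y,c)$ and $c=(b,z)$. An *elementary field* with *label* $a$ is a field
$$\tau(\xi)f_a+\gamma(\xi)\cdot\partial_c,$$
where $\tau\ge0$ and $\gamma$ have compact support in $\mathcal S$. Its unit-time flow has duration $\int\tau$.

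*Step 1: Large labels.* We claim that, for each compact $D\subset\mathcal S$ and $r>0$, some finite sequence of elementary flows has duration greater than one on $D$ and has distinct labels of norm greater than $r$.

Take a maneuver sustaining the projection of $D$ to $M_\Omega$. The assignment $z=\zeta(x)$ is a uniform limit, on compact sets, of cut-off flows of $L(\zeta-z)\partial_z$ as $L\to\infty$.

At each $q\in\Omega$, balance gives a convex combination $\sum\mu_lB_q(e_l)=0$ with $|e_l|=1$. Over $q$, for every $L$,
$$f_a=\sum_l\frac{\mu_l}{2}\,(f_{a+Le_l}+f_{a-Le_l}).$$
Fix $L>r+|a|$ and patch these identities by a fine partition of unity. This approximates $f_a$ uniformly on any compact set by a smooth convex combination of letters with labels of norm greater than $r$.

Make this replacement in (4). Then approximate its flow by freezing $\theta$ on short intervals and flowing along the summands one at a time. Both approximations converge uniformly in the state and in the duration, so the duration stays above one. Give arbitrary large labels to fields with $\tau=0$, and perturb the labels to make them distinct. This proves the claim.

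*Step 2: The clock.* Choose $r_0$ with $|a|<r_0$ on $K$. For a positive function $e$ and an increasing diffeomorphism $\ell$ of $\mathbb R$, define the open embedding
$$\Theta_0(c,\theta)=\Big(\frac{e(\theta)\,c}{\sqrt{1+|c|^2}},\ \ell(\theta)\Big)\in\mathbb R^m .$$
For now, fix $e=2r_0$ and $\ell=r_0(2\theta+3)$ on $\theta\le0$ only. In the coordinates $a=\Theta_0(c,\theta)$, the set $K$ lies in $K'\times[-2,-1]$ for some compact $K'\subset\mathcal S$. Choose a compactly supported $\chi:\mathcal S\to[0,1]$ equal to one near $K'$. Let $D_0$ be a compact neighborhood of its support, let $D_1$ be a compact neighborhood of $D_0$, and put $r_1=4r_0$.

For $k=1,2,\dots$, apply Step 1 to $(D_k,r_k)$, and call the resulting sequence *round $k$*. Choose $r_{k+1}>r_k+1$ above the norms of its labels. Choose a compact neighborhood $D_{k+1}$ of $D_k$ and of the supports of its fields. List the fields of all rounds in order as $(\tau_j,\gamma_j,a^j)$, $j\ge1$.

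The shell $r_k<|a|<r_{k+1}$ is connected and has dimension at least two. Its compactly supported diffeomorphisms therefore act transitively on ordered tuples of distinct points. Hence there are numbers $p_1<p_2<\cdots$ and a diffeomorphism $\Psi$ of $\mathbb R^m$ that fixes $\{|a|\le r_1\}$ pointwise, preserves each shell, and sends $(0,p_j)$ to $a^j$, with $p_1>r_1$.

Given tolerances $\epsilon_j>0$, extend $e$ and $\ell$ so that $\Theta=\Psi\circ\Theta_0$ maps $\mathbb R^{m-1}\times[2j-1,2j]$ within $\epsilon_j$ of $a^j$. Note that $|\Theta(c,\theta)|\to\infty$ as $\theta\to\infty$, uniformly in $c$.

*Step 3: The controller.* Let $\beta_j\ge0$ have unit integral and support in $(2j-1,2j)$. For a smooth function $\tau_0(\theta)>0$, consider
$$\frac{dy}{d\theta}=\tau f_{\Theta(c,\theta)}(y),\qquad \frac{dc}{d\theta}=\gamma, \tag{5}$$
where $\tau=\tau_0+\sum_j\beta_j\tau_j$ and $\gamma=\sum_j\beta_j\gamma_j$. With $\epsilon_j$ and $\tau_0$ set to zero, this would run the elementary flows in order.

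Choose the $\epsilon_j$ small, then fix $\Theta$, and then choose $\tau_0$ small. Each round imposes conditions only on finitely many $\epsilon_j$ and on a compact interval of $\theta$. By continuous dependence, we can arrange the following.

- Solutions entering round $k$ in $D_k$ stay in $D_{k+1}$ during that round and accumulate $\int\tau\,d\theta>1$.
- The solution $\varphi_\theta(\xi_0)$ starting from $\xi_0\in D_0$ at $\theta=-3$ stays in $D_1$ until round 1 begins at $\theta=0$.
- $K'\subset\varphi_\theta(\{\chi=1\})$ for $\theta\in[-2,-1]$.

The map $(\xi_0,\theta)\mapsto(\varphi_\theta(\xi_0),\theta)$, followed by $a=\Theta(c,\theta)$, identifies $\operatorname{int}D_0\times(-3,\infty)$ with an open set $\mathcal D\subset T\Omega$. Dividing (5) by $\tau$ gives $\dot y=f_a(y)$, $\dot c=\gamma/\tau$, and $\dot\theta=1/\tau$. Since $\dot a$ is freely assignable, this is the closed loop of a smooth time-invariant controller on $\mathcal D$. Each round takes more than one unit of physical time, so its trajectories exist for all $t\ge0$.

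*Step 4: The barrier.* Take a smooth $\mu$ with $\mu=0$ on $(-\infty,-5/2]$, $\mu'>0$ on $(-5/2,\infty)$, and $\mu(-2)>1$. On $\mathcal D$, set
$$h=\chi(\xi_0)\mu(\theta)-1 .$$
The set $\{\xi_0\in\operatorname{supp}\chi,\ \theta\ge-5/2\}$ is closed in $TQ$, because its part with $\theta\le\theta_*$ is compact for each $\theta_*$, and $|a|\to\infty$ with $\theta$. Thus $h$ extends smoothly to $TQ$ by $-1$. The controller extends by a cutoff equal to one on this set.

We have $h>0$ on $K$ and $\mathcal C\subset T\Omega$. On $\mathcal C$, $\dot h=\chi\mu'/\tau>0$. So $\Omega$ lifts.

Finally, blend in the nominal controller on a compact neighborhood of $K$ inside $\{h>0,\ \theta<0\}$. The barrier inequality then holds with $\alpha(r)=Lr$ for large $L$. A trajectory in $\mathcal C$ either stays in the compact set $\mathcal C\cap\{\theta\le0\}$ or eventually follows (5). In both cases it exists for all $t\ge0$. ∎

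## IV. From Plans to Maneuvers

We now turn schedules into maneuvers. The difficulty is that trajectories of a schedule may meet, after which the current state no longer determines the next time. We first reduce the dimension of the set of states, and then control the dimension of the set of collisions.

Say that a compact set has *dimension at most $k$* if it is the image, under a smooth map, of a compact subset of a manifold of dimension at most $k$. Maneuvers preserve this property.

### A. Erasing the Initial Velocity

By (3), initial velocities are small perturbations of any sufficiently fast motion. A regular word can cancel them exactly, one component per move.

**Lemma 4.** If $\Sigma$ is accessible on $\Omega$, each compact $E\subset M_\Omega$ is sent by some maneuver to a set of dimension at most $n$.

*Proof.* A move with $\zeta=b_i$ and field $(L-z)\partial_{b_i}+L(-\partial_{b_i})$, for large $L$ and suitably cut off, sets $b_i=0$. We may therefore work in $N_\Omega$. Let $K_0=\pi(E)$.

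Using cut-off orthonormal frames, choose sections $W_1,\dots,W_l$ of $\mathcal U$ with $|W_i|\le1$ such that, at each $q\in K_0$, some $n-m$ consecutive ones form an orthonormal basis. The fiberwise linear maps
$$S_i(w)=w-\langle w,W_i\rangle W_i$$
do not increase norms, and $S_l\cdots S_1=0$ over $K_0$.

Let $D\subset N_\Omega$ be a compact neighborhood of the zero section over $K_0$. By Lemmas 1 and 2, choose $l$ successive words in the letters $f^0_a$, each regular on the image of $D$ under its predecessors. Let $G_i^\lambda$ be the composition of the first $i$ words, with $f_a^\lambda$ in place of $f^0_a$ and the same times. Put $G_0^\lambda=\mathrm{id}$.

For $y$ near $D$ and $(z,\lambda)$ small, the implicit function theorem gives smooth positive times $\mathbf t(y,z,\lambda)$ with which word $i$ sends
$$G^\lambda_{i-1}(y)\longmapsto G^\lambda_i(y-zW_i).$$
At $z=0$ these are the original constant times.

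Run the letters consecutively over $\theta\in[0,1]$, at rates $t_j\beta_j(\theta)$, where the $\beta_j$ are bump functions of unit integral with consecutive supports. At $z=0$, the state at each $\theta$ is a diffeomorphic function of $y$. By compactness, it remains an embedding of a neighborhood of $D$ for $|z|,|\lambda|\le\delta$, for some $\delta>0$. For fixed $\lambda$, the rates are therefore smooth functions of the current state, $z$, and $\theta$.

Cut these rates off, and choose $\zeta$ with $\zeta(G^\lambda_{i-1}y)=\langle w,W_i\rangle$ for $y\in D$. After decreasing $\delta$, we obtain a move sending $G^\lambda_{i-1}y$ to $G^\lambda_iS_iy$ whenever $q\in K_0$ and $|w|\le\delta$. The composition of the $l$ moves sends each such $y$ to $G^\lambda_l(0_q)$, which depends only on $q$.

Take $s$ so large that $|w|\le s\delta$ on $E$ and $\lambda=s^{-2}\le\delta$. The dilation (3) gives the required maneuver. ∎

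### B. Collisions

We use the approximate selection theorem [17, §1.12] in the following form. Let $I$ be a set-valued map from a compact metric space to $[0,\infty)$, with compact graph and nonempty intervals as values. Then every neighborhood of its graph contains the graph of a continuous nonnegative function.

**Lemma 5.** Suppose $\Sigma$ is accessible on $\Omega$ and every compact subset of $N_\Omega$ has a schedule. Let $d=\dim M_\Omega$. Every compact $E\subset M_\Omega$ of dimension at most $d-2$ is sustainable.

*Proof.* Write $E=\phi(P_0)$, where $P_0$ is a compact subset of a $k$-manifold $P$ and $k\le d-2$. We use induction on $k$.

Take a word that is regular on $E$, say with $r$ letters, and follow it by a schedule for the projection of its image to $N_\Omega$. Approximate the times of the schedule by smooth positive functions. We obtain letters $X_1,\dots,X_L$ and smooth positive times $\mathbf t(x)$. Let $\Gamma_j(x)$ and $T_j(x)$ be the state and the physical duration after $j$ letters.

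Call $\mathbf t$ *admissible* if the following hold on $E$:

- the trajectories exist in $M_\Omega$, and $T_L>1$;
- the first $r$ letters, with times $t_1(x),\dots,t_r(x)$, are regular at $x$;
- $\Gamma_0,\dots,\Gamma_{r-1}$ are injective and have invertible differentials.

Our $\mathbf t$ is admissible, since its first $r$ times are constant. Admissibility persists under $C^1$-small changes. Consider the property

> $(S_j)$: some maneuver $\mathfrak m$ satisfies $T_j+T_{\mathfrak m}\circ\Gamma_j>1$ on $E$.

Property $(S_L)$ holds with the empty maneuver, and $(S_0)$ says that $E$ is sustainable. It suffices to show that if an admissible $\mathbf t$ satisfies $(S_j)$, then some admissible $\mathbf t$ satisfies $(S_{j-1})$.

Let $\mathfrak m$ witness $(S_j)$. Call $t\ge0$ *good for* $x\in E$ if the $X_j$-arc of length $t$ from $\Gamma_{j-1}(x)$ exists in $M_\Omega$ and
$$T_{j-1}(x)+\iota_jt+T_{\mathfrak m}\big(e^{tX_j}\Gamma_{j-1}(x)\big)>1 .$$
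Here $\iota_j=1$ for a physical letter and $\iota_j=0$ otherwise. By compactness, there is $\eta>0$ such that every $t\ge0$ with $|t-t_j(x)|\le\eta$ is good for $x$. Choose $\rho>0$ so that $|t_j(x)-t_j(x')|<\eta$ whenever $x,x'\in E$ are at distance less than $\rho$. Call a pair *far* if its distance is at least $\rho$. A *collision* is a far pair in $E$ with $\Gamma_{j-1}(x)=\Gamma_{j-1}(x')$.

*Step 1: There are few collisions.* If $j\le r$ there are none, so suppose $j>r$. Take finitely many bump functions $\psi_\beta$ whose supports have diameter less than $\rho$ and whose positivity sets cover $E$. For $i\le r$, replace $t_i$ by $t_i+\sum_\beta\omega_{i\beta}\psi_\beta$. For small $\omega$, this preserves admissibility and the properties of $\eta$ and $\rho$.

The two members of a far pair are perturbed independently. By regularity, the map
$$(p,p',\omega)\longmapsto\big(\Gamma_{j-1}(\phi(p)),\ \Gamma_{j-1}(\phi(p'))\big)$$
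is thus a submersion near $\omega=0$ and the compact set of pairs in $P_0\times P_0$ with far images. By parametric transversality, we can fix a small $\omega$ for which it is transverse to the diagonal there. The collisions are then parametrized by a compact subset of a manifold of dimension $2k-d$. There are none if $2k<d$.

*Step 2: Their arcs can be sustained.* Let $E'$ be the union of the arcs
$$\{e^{tX_j}\Gamma_{j-1}(x):0\le t\le t_j(x)\}$$
over all $x$ that belong to a collision. It is empty or has dimension at most $2k-d+1\le k-1$. The same holds for $\mathfrak m(E')$, which is therefore sustainable by induction.

Append to $\mathfrak m$ a maneuver sustaining $\mathfrak m(E')$. Durations can only increase, so good times remain good. Now also $T_{\mathfrak m}>1$ on $E'$.

*Step 3: A time can be read from the current state.* For $\hat x\in\Gamma_{j-1}(E)$, let $t_-(\hat x)$ and $t_+(\hat x)$ be the minimum and maximum of $t_j$ on the fiber $E\cap\Gamma_{j-1}^{-1}(\hat x)$. Define
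$$I(\hat x)=\begin{cases}[0,t_+]&\text{if the fiber contains a collision},\\ [t_-,t_+]&\text{otherwise}.\end{cases}$$
The function $t_+$ is upper semicontinuous, $t_-$ is lower semicontinuous, and the first case occurs on a closed set. Hence $I$ has compact graph.

We claim that each $t\in I(\hat x)$ is good for every point of the fiber. If a maximizer of $t_j$ on the fiber belongs to a collision, the whole arc of length $t_+$ lies in $E'$, where $T_{\mathfrak m}>1$. Otherwise a maximizer is within $\rho$ of every point of the fiber. Then $t_+-t_-<\eta$, so all of $[t_-,t_+]$ is good. If in this second case the fiber contains a collision, the arc of length $t_-$ lies in $E'$, so $[0,t_-]$ is good as well. This proves the claim.

Since $E$ is compact, the pairs $(\hat x,t)$ for which $t$ is good on the entire fiber form an open subset of $\Gamma_{j-1}(E)\times[0,\infty)$. Approximate selection gives a continuous function with graph in this set. Approximate it by a smooth positive function $t(\hat x)$. The move $\hat x\mapsto e^{t(\hat x)X_j}\hat x$, followed by $\mathfrak m$, witnesses $(S_{j-1})$. ∎

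### C. The Lifting Theorem

**Theorem 1.** Let $n\ge4$ and $m\ge2$, and let $\Sigma$ be accessible and balanced on the open set $\Omega$. The following are equivalent:

(a) $\Omega$ lifts;

(b) $\Omega$ is plannable;

(c) every compact subset of $N_\Omega$ has a schedule.

*Proof.* If $\Omega$ lifts, the closed-loop inputs from $K$ form a continuous plan, so (a) implies (b). Lemma 3 shows that (b) implies (c).

Assume (c). Lemma 4 sends any compact subset of $M_\Omega$ to a set of dimension at most $n$. Since $n\ge4$, we have $n\le2n-4=\dim M_\Omega-2$, so Lemma 5 sustains the image. Every compact set is therefore sustainable, and Proposition 1 gives (a). ∎

Theorem 1 assumes no relation between the constraint and the actuated directions. Among underactuated systems with $m\ge2$, its dimension restriction excludes only $(n,m)=(3,2)$.

## V. Systems for Which Every Constraint Lifts

When all constraints are considered together, both balance and continuity of the plans become automatic. The first fact parallels the role of definite quadratic forms as obstructions to local controllability [18].

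**Lemma 6.** A hovering system is balanced everywhere. If it is also accessible everywhere and $n\ge2$, then $m\ge2$.

*Proof.* Suppose balance fails at $q_0$. By separation, there is a local one-form $\vartheta$ that annihilates $\mathcal A$ and satisfies $\vartheta(B_{q_0}(a))<0$ for all $a\ne0$. Since $(\nabla_{Y_a}\vartheta)(Y_a)=-\vartheta(B(a))$, the quadratic form $v\mapsto(\nabla_v\vartheta)(v)$ is positive definite on $\mathcal A_{q_0}$.

Let $\vartheta_j$ be a local frame for the annihilator of $\mathcal A$. Choose functions $x_j$ that vanish at $q_0$ and have $dx_j=\vartheta_j$ there. Adding $L\sum x_j\vartheta_j$ to $\vartheta$ adds $L\sum\vartheta_j^2$ to the quadratic form at $q_0$. For large $L$, the form is positive definite on $T_{q_0}Q$.

For every input, $p=\vartheta(\dot q)$ then satisfies
$$\dot p=(\nabla_{\dot q}\vartheta)(\dot q)-\vartheta(\operatorname{grad}V)\ge cp^2-C$$
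over a neighborhood of $q_0$, with $c>0$. If $p(0)$ is large, no solution can remain over that neighborhood for unit time. So the system does not hover.

If $m=1$, balance means $B=0$. Then $\mathcal A$ is closed under symmetric products, which contradicts accessibility when $n\ge2$. ∎

The next proof uses colored covers, as in Uspenskij's selection theorem [19]. Between colors, a fast motion erases the effect of any partly executed hover.

**Lemma 7.** If $\Sigma$ hovers and is accessible on $\Omega$, every compact $E\subset N_\Omega$ has a schedule.

*Proof.* We first construct a *reset*. Let $K_0\subset\Omega$ be compact, and take a word $\Phi$ in the letters $f_a^0$ that is regular on the zero section over $K_0$. By the implicit function theorem, its times can be adjusted continuously to send $y$ exactly to $\Phi(0_q)$ under the letters $f^\lambda_a$. This holds uniformly for $q\in K_0$, $y$ near $0_q$, and $\lambda$ near zero.

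Applying (3) with $s$ large gives the following. There is $\delta>0$, depending only on $K_0$, such that each $R$ admits a continuous map $\Lambda:K_0\to N_\Omega$ and a sequence of letters, with times continuous in $(q,y)$, that steers $y=(q',w)$ to $\Lambda(q)$ within $N_\Omega$ whenever
$$q\in K_0,\qquad \operatorname{dist}(q',q)\le\delta,\qquad |w|\le R .$$

Let $\nu=\dim N$, and let $\Lambda_0:E\to N_\Omega$ be the inclusion. For $j=0,\dots,\nu$, proceed as follows. Let $\delta_j$ be the reset constant for $\pi\Lambda_j(E)$. For each $y\in E$, hover from $\Lambda_j(y)$ for two units of time, and approximate $a(t)$ by a step function. This gives a word of duration two that stays over $\Omega$ and moves the configuration by less than $\delta_j$. The same word does so from $\Lambda_j(y')$ for all $y'$ near $y$.

Take a finite cover $\mathcal O_j$ of $E$ by interiors of compact neighborhoods of this kind. Let $R_j$ bound $|w|$ along all the associated trajectories. With $\Lambda$ the reset map for $R_j$, set $\Lambda_{j+1}=\Lambda\circ\pi\circ\Lambda_j$.

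Now choose a finite open cover of $E$ that refines every $\mathcal O_j$ and splits into $\nu+1$ families $\mathcal V_0,\dots,\mathcal V_\nu$, each consisting of disjoint sets. Such a cover is given by the open vertex stars in the barycentric subdivision of a fine triangulation of $N$, grouped by the dimension of the corresponding simplex. For each member $O$, choose a continuous $\chi_O:E\to[0,1]$ supported in $O$, so that at every point some $\chi_O$ equals one. Assign to each $O\in\mathcal V_j$ the hovering word of a member of $\mathcal O_j$ containing it.

The schedule from $y$ has $\nu+1$ stages, and stage $j$ starts at $\Lambda_j(y)$. If $y$ lies in some $O\in\mathcal V_j$, run the word assigned to $O$ for the fraction $\chi_O(y)$ of its duration. In every case, finish the stage by resetting to $\Lambda_{j+1}(y)$.

List all the words consecutively, giving time zero to unused letters. The times are then continuous in $y$. Every $y$ runs at least one hovering word in full, so its total duration exceeds one. ∎

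**Theorem 2.** Let $n\ge4$, and let $\Sigma$ be accessible on $Q$. The following are equivalent:

(a) every open subset of $Q$ lifts;

(b) $\{h_0>0\}$ lifts for every configuration safety specification $h_0$;

(c) $\Sigma$ hovers.

*Proof.* Clearly (a) implies (b). Applying (b) to small coordinate balls, with $K$ a single state, gives (c). Under (c), Lemma 6 gives balance and $m\ge2$, and Lemma 7 gives schedules. Theorem 1 then yields (a). ∎

For these systems, smooth time-invariant CBFs can enforce all configuration constraints exactly when open-loop forces can.

Hovering has a classical sufficient condition. Call an iterated symmetric product *bad* if each $Y_i$ occurs in it an even number of times, and *good* otherwise.

**Corollary 1.** Let $n\ge4$, and let $\Sigma$ be accessible on $Q$. Suppose that, at each point, every bad product is a linear combination of good products of lower degree. Then every open subset of $Q$ lifts, for every potential $V$.

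*Proof.* Under these hypotheses the system with $V=0$ is small-time locally controllable at each $0_q$ [14]. That is, the states reachable from $0_q$ within any time $T>0$, using $|u_i|\le1$, form a neighborhood of $0_q$.

Fix $v\in T_qQ$. By time reversal, for large $s$ such an input steers $v/s$ to $0_q$ within time $T$. Its trajectory stays arbitrarily near $q$ if $T$ is small. With the potential $V/s^2$, the same input ends within $O(s^{-2})$ of $0_q$. Speeding up by $s$ shows that $\Sigma$ can go from $v$ to speed $O(s^{-1})$ with arbitrarily small displacement.

Now alternate $l$ times between braking to speed at most $1/l$, with displacement at most $l^{-2}$, and coasting for time $1/l$. The total displacement is $O(1/l)$. Hence $\Sigma$ hovers, and Theorem 2 applies. ∎

The next example shows that hovering does not require the ability to stop, and that Theorem 2 fails if safe sets must be compact.

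**Example 1.** On $\mathbb R^5$ with coordinates $(x_1,x_2,x_3,r,\phi)$, take $V=0$ and
$$g=dx_1^2+dx_2^2+(dx_3-x_1dx_2)^2+dr^2+e^{2r}d\phi^2 .$$
Let $\mathcal F$ be the annihilator of $\partial_{x_3}+\partial_r$. The accelerations of $x_1,x_2,r,\phi$ are freely assignable. The momentum $p=\dot x_3-x_1\dot x_2+\dot r$ satisfies
$$\dot p=e^{2r}\dot\phi^2\ge0 .$$
Thus $B\ne0$, and the system is accessible. It can never be stopped once $p>0$.

To hover, quickly set $\dot r=\dot\phi=0$, which freezes $p$. Then run $(x_1,x_2)$ around a circle of radius $\epsilon$ at angular rate $-2p/\epsilon^2$. The velocity $\dot x_3=p+x_1\dot x_2$ has mean zero, and the displacement is $O(\epsilon)$. By Theorem 2, every constraint lifts.

However, no CBF in the sense of [3] has a nonempty compact safe set. A maximizer of $p$ on such a set would lie on its boundary, with $dh$ a nonpositive multiple of $dp$. There $\dot h\le0$ for every input, which contradicts the strict CBF inequality.

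## VI. Application to the Satellite

Consider a rigid body on $SO(3)$ with inertia $\operatorname{diag}(J_1,J_2,J_3)$, no potential, and torques about $e_1$ and $e_2$. The case $J_1=J_2$ is the example of [3]. Here $n=3$, and accessibility fails when $J_1=J_2$, so Theorems 1 and 2 do not apply. Proposition 1 needs neither hypothesis.

**Proposition 2.** For all $J_1,J_2,J_3>0$, every open $\Omega\subseteq SO(3)$ lifts.

*Proof.* With body angular velocity $(a_1,a_2,w)$, the reduced model is
$$\dot R=R(a_1\hat e_1+a_2\hat e_2+w\hat e_3),\qquad \dot w=\frac{J_1-J_2}{J_3}\,a_1a_2 .$$
Letters with $a_1a_2=0$ preserve $w$. In particular, the system is balanced.

For smooth $\sigma>0$, the letter $a=\pm Le_i$, run for time $\sigma(w)/L$, tends to right multiplication by $\exp(\pm\sigma(w)\hat e_i)$ as $L\to\infty$. Two such moves give any smooth angle of either sign. Coast with $a=0$ for time $\Delta$, and then use such moves to approximate, to within $\Delta^2$,
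$$e^{\sqrt\Delta\,\hat e_1}\,e^{-w\sqrt\Delta\,\hat e_2}\,e^{-\sqrt\Delta\,\hat e_1}\,e^{w\sqrt\Delta\,\hat e_2}=e^{-w\Delta\hat e_3}+O(\Delta^{3/2}).$$
Uniformly on compact sets, this cycle has net displacement $O(\Delta^{3/2})$ and intermediate displacement $O(\Delta^{1/2})$. Repeating it $\lceil2/\Delta\rceil$ times gives duration at least two and displacement $O(\Delta^{1/2})$. Every compact subset of $M_\Omega$ is therefore sustainable, and Proposition 1 applies. ∎

This covers keep-out cones for instruments mounted along any body axes, and constraints on the full attitude.

## VII. Conclusion

For accessible mechanical systems with at least four degrees of freedom and globally defined, unbounded actuators, all configuration constraints lift exactly when the system hovers. If such a system is balanced and has at least two actuators, an individual constraint lifts exactly when it is plannable. The resulting controller can leave a nominal controller unchanged on any prescribed compact set of states over $\Omega$. Once it takes over, its actuated velocities grow without bound, though not in finite time.

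We have not settled the general case $(n,m)=(3,2)$, individual constraints for unbalanced systems, or input codistributions without a global frame. In view of Example 1, an exact criterion for compact safe sets will need a condition stronger than hovering.
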